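\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\sf Moment Optimization with Continuous Selections of SOS-Convex Polynomials: Finitely Many Semi-Definite Programs Suffice, but One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A moment problem with Sum-of-Squares (SOS)-convex constraints on a compact projected spectrahedron is known to have an exact Semi-Definite Program (SDP) reformulation when its objective is a min--max of SOS-convex polynomials. This paper asks whether the min--max formula is needed, or whether it is enough for the objective to be continuous and to agree, at each point of the support, with one of $N$ SOS-convex polynomials. We show that every feasible problem of the larger class is solved by finitely many SDPs and has an optimal measure with at most $\binom{N}{\lfloor N/2\rfloor}$ atoms, whatever the number of constraints. This bound is sharp. In contrast, we construct an objective with four convex quadratic pieces for which no single SDP, of any size, is exact. The construction also yields a compact convex set that is not a projected spectrahedron, although its boundary is covered by the boundaries of two projected spectrahedra.
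\end{abstract}

\section{Introduction}

This paper concerns the moment problem
\begin{equation}\label{P}\tag{P}
\vartheta(\gamma):=\min_{\mu\in\mathcal P_\Omega}\Big\{\E_\mu[f(\omega)]\;:\;\E_\mu[h_j(\omega)]\le\gamma_j,\ j=1,\dots,J\Big\}.
\end{equation}
Here $\mathcal P_\Omega$ is the set of probability measures on a non-empty compact projected spectrahedron $\Omega\subset\R^m$, the objective $f$ is continuous on $\Omega$, and $h_1,\dots,h_J$ are SOS-convex polynomials. We set $\vartheta(\gamma)=+\infty$ if \eqref{P} is infeasible.

When $f$ is a minimum of $r$ convex functions, \eqref{P} reduces to a finite convex program and has an optimal measure with at most $r$ atoms \cite{Han,KSW}. When $f$ is \emph{piecewise SOS-convex}, that is, $f=\min_k\max_\ell g^k_\ell$ for finitely many SOS-convex polynomials $g^k_\ell$, Huang, Jeyakumar and Li \cite{HJL} gave an exact SDP and a method of recovering an optimal measure from it. For min--max formulas in arbitrary polynomials, convergent SDP hierarchies over Wasserstein balls are developed in \cite{DHCLJ}.

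All of these results start from a formula with an outer minimum. A piecewise function, however, is usually specified by saying which polynomial applies on which region. The tractability of such functions is mentioned as a topic for further work in \cite[Section~5]{HJL}. One cannot expect to pass freely from regions to formulas, since Lai, Lim and Ren \cite{LLR} have disproved the Pierce--Birkhoff conjecture. Their counterexample has indefinite quadratic pieces and does not address semi-definite representability.

We call $f$ an \emph{SOS-convex selection} on $\Omega$ if it is continuous there and agrees at each point of $\Omega$ with one of finitely many SOS-convex polynomials. Our question is the following.
\begin{quote}
\emph{Does the semi-definite theory of \eqref{P} come from the convexity of the pieces, or from the min--max formula that joins them?}
\end{quote}
Convexity of the pieces turns out to be enough for computing an optimal measure, but not for an exact reformulation.

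\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}[label=(\roman*)]
\item For an SOS-convex selection with $N$ pieces, an optimal measure of \eqref{P} is found by solving finitely many SDPs, whose number depends only on $N$. At most $\binom N{\lfloor N/2\rfloor}$ atoms are needed, independently of $m$ and $J$, and this is best possible (Theorem~\ref{thm:finite} and Proposition~\ref{prop:sharp}).
\item We give a condition on the zero set of an objective that rules out every exact SDP (Theorem~\ref{thm:obstruction}). We then construct a selection of $0$ and three convex quadratics $x_i^2-y_i$ that satisfies it. The resulting moment problem, which constrains only the mean, has no exact SDP (Theorem~\ref{thm:main}).
\item We obtain compact projected spectrahedra $K\subset\Omega$ such that adding some connected components of $\Omega\setminus K$ to $K$ gives a compact convex set that is not a projected spectrahedron (Corollary~\ref{cor:glue}).
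\end{enumerate}

The objective in (ii) is not a minimum of finitely many convex functions of any kind. Thus (i) covers problems to which the reductions in \cite{Han,HJL} do not apply.

Two earlier ideas enter (ii). We use Scheiderer's method \cite{Sch} of expanding SOS certificates at a generic point, in the analytic form given by Fawzi \cite{Faw}. Our additional step is to compare the expansions over many points and apply a packing argument. We also use the device from \cite{LLR} of keeping a minimum of quadratics on only one part of the set where it is positive. Here the difficulty is to make the quadratics convex and still violate the packing bound.

Section~\ref{sec:prelim} fixes the definitions and treats polyhedral regions. Section~\ref{sec:finite} proves (i). Section~\ref{sec:obstruction} establishes the obstruction, and Section~\ref{sec:appl} applies it. Section~\ref{sec:concl} records open questions. The appendices contain two auxiliary lemmas.

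\section{Continuous Selections of SOS-Convex Polynomials}\label{sec:prelim}

A polynomial is \emph{SOS-convex} if its Hessian equals $H(v)^\top H(v)$ for some polynomial matrix $H$. Convex quadratics and even powers of affine functions are examples. A \emph{projected spectrahedron} is a set $\{v:\exists\xi,\ A(v,\xi)\succeq0\}$, where $A$ is an affine map into the real symmetric matrices of some size. We write $\1_v$ for the Dirac measure at $v$.

\begin{proposition}[see \cite{GN,HN09,HN10,Net,NS}]\label{prop:closure}
The epigraph of an SOS-convex polynomial is a projected spectrahedron. Projected spectrahedra are preserved by finite intersections and products, affine images and preimages, closures, interiors, polars, conic hulls, and convex hulls of finite unions.
\end{proposition}

The following terminology comes from non-smooth analysis \cite{Scholtes}.

\begin{definition}[\textbf{SOS-convex selection}]
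Let $p_1,\dots,p_N$ be SOS-convex polynomials. A continuous function $f:\Omega\to\R$ is an SOS-convex selection with pieces $p_1,\dots,p_N$ if the active set $I(v)=\{i:p_i(v)=f(v)\}$ is non-empty for every $v\in\Omega$.
\end{definition}

For a non-empty $I\subseteq\{1,\dots,N\}$, put $P_I=\max_{i\in I}p_i$. By continuity, $I(v')\subseteq I(v)$ for $v'$ near $v$. Hence
\begin{equation}\label{eq:local}
f(v')\le P_{I(v)}(v')\quad\text{for all $v'\in\Omega$ sufficiently close to $v$.}
\end{equation}

An SDP for one fixed number $\vartheta(\gamma)$ always exists trivially, so exactness must refer to the dependence on $\gamma$.

\begin{definition}[\textbf{Exact SDP}]\label{def:exact}
Problem \eqref{P} has an exact SDP if the epigraph $\{(\gamma,t):\vartheta(\gamma)\le t\}$ is a projected spectrahedron.
\end{definition}

This holds for $f=\min_k\max_\ell g_\ell^k$, since the epigraph is then the convex hull of the sets
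\[
\Big\{(\gamma,t):\exists v\in\Omega,\ h_j(v)\le\gamma_j\text{ for all }j,\ \max_\ell g_\ell^k(v)\le t\Big\}.
\]

The definition also covers apparently weaker notions of exactness. Suppose that $\gamma$ enters an SDP affinely, either in the constraints of a minimization problem or in the objective of a maximization problem, as in \cite{HJL}. By Proposition~\ref{prop:closure}, the closure $E$ of the epigraph of its value function is a projected spectrahedron. Suppose that this value equals $\vartheta(\gamma)$ merely on the interior of
\[
\Gamma=\{\gamma:\vartheta(\gamma)<\infty\}=\{\gamma:\exists v\in\Omega,\ h_j(v)\le\gamma_j\text{ for all }j\}.
\]
Since $\vartheta$ is closed and convex, its epigraph is the closure of $E\cap(\operatorname{int}\Gamma\times\R)$. So Definition~\ref{def:exact} holds, whether or not the SDP attains its value.

Polyhedral regions, as in the piecewise linear-quadratic functions of \cite[Definition~10.20]{RW}, do not lead outside the class of \cite{HJL}. This follows from a standard exact penalty argument.

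\begin{proposition}[\textbf{Polyhedral regions}]\label{prop:poly}
Suppose that $\Omega$ is covered by finitely many polyhedra $\Pi_k$, and that $f$ agrees with an SOS-convex polynomial $p_k$ on $\Pi_k\cap\Omega$. Then $f$ agrees on $\Omega$ with a piecewise SOS-convex function.
\end{proposition}

\begin{proof}
Work in the affine hull of $\Omega$. The sets $\Pi_k\cap\Omega$ with non-empty interior still cover $\Omega$, so discard the others. Choose $v_k$ interior to $\Pi_k\cap\Omega$, and describe $\Pi_k$ by affine inequalities $\ell_{kj}\le0$ with $\ell_{kj}(v_k)=-1$. Put $\theta_k=\max\{0,\max_j\ell_{kj}\}$.

For $v\in\Omega$, the point $(v+\theta_k(v)v_k)/(1+\theta_k(v))$ lies in $\Pi_k\cap\Omega$, at distance at most $\theta_k(v)\operatorname{diam}\Omega$ from $v$. Restriction to segments shows that $f-p_k$ is Lipschitz on $\Omega$. So, for large $M$, we have $f\le p_k+M\theta_k$ on $\Omega$, with equality on $\Pi_k\cap\Omega$. Thus $f=\min_k(p_k+M\theta_k)$.
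\end{proof}

\section{Optimal Measures via Finitely Many SDPs}\label{sec:finite}

In this section, $f$ is an arbitrary SOS-convex selection with pieces $p_1,\dots,p_N$. By an \emph{antichain} we mean a non-empty family $\A$ of non-empty subsets of $\{1,\dots,N\}$, none of which contains another. To each antichain we attach the program
\begin{equation}\label{SA}\tag{S$_\A$}
\begin{aligned}
\min_{a_I\ge0,\ u_I\in\Omega}\quad&\Phi(a,u):=\sum_{I\in\A}a_IP_I(u_I)\\
\text{s.t.}\quad&\sum_{I\in\A}a_I=1,\qquad\sum_{I\in\A}a_Ih_j(u_I)\le\gamma_j,\quad j=1,\dots,J.
\end{aligned}
\end{equation}
This is the finite reduction of the moment problem with the piecewise SOS-convex objective $\min_{I\in\A}P_I$. If it is feasible, choose among its minimizers one that minimizes
\[
\Psi(a,u):=\sum_{I\in\A}a_I\|u_I\|^2,
\]
and put $\mu_\A=\sum_Ia_I\1_{u_I}$. The measure $\mu_\A$ is feasible for \eqref{P}.

Both minimizations are SDPs. Indeed, for a large constant $M$, the set
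\[
E_I=\{(u,t,s,e):u\in\Omega,\ P_I(u)\le t\le M,\ h_j(u)\le s_j\le M\ \forall j,\ \|u\|^2\le e\le M\}
\]
is a compact projected spectrahedron. Take as variables the vectors $a_I(1,u_I,t_I,s_I,e_I)$ in the conic hulls of $\{1\}\times E_I$. The two objectives and the remaining constraints are then linear.

\begin{theorem}[\textbf{Recovery without a min--max formula}]\label{thm:finite}
Let $f$ be an SOS-convex selection with $N$ pieces, and let \eqref{P} be feasible.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{P} has an optimal measure with at most $\binom N{\lfloor N/2\rfloor}$ atoms.
\item For some antichain $\A$, the value of \eqref{SA} is $\vartheta(\gamma)$ and every choice of $\mu_\A$ is optimal for \eqref{P}.
\end{enumerate}
Consequently, among the finitely many measures $\mu_\A$, any one with the smallest value of $\E_{\mu_\A}[f]$ solves \eqref{P}.
\end{theorem}

\begin{proof}
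As $\mu$ ranges over $\mathcal P_\Omega$, the expectation of $(f,h_1,\dots,h_J,\|\cdot\|^2)$ ranges over the convex hull of a compact set. By Carath\'eodory's theorem, there is a finitely supported optimal measure $\mu^*$ whose second moment $\E[\|\omega\|^2]$ is least among all optimal measures.

\textbf{[The active sets form an antichain].} Suppose that $x\ne y$ are atoms of $\mu^*$ with $I:=I(x)\subseteq I(y)$. Let $a$ be the mass at $x$. Move all of this mass, together with a small mass $\varepsilon>0$ from $y$, to
\[
x'=\frac{ax+\varepsilon y}{a+\varepsilon}\in\Omega.
\]
The new measure is feasible because the $h_j$ are convex. By \eqref{eq:local} and the convexity of $P_I$,
\[
(a+\varepsilon)f(x')\le(a+\varepsilon)P_I(x')\le aP_I(x)+\varepsilon P_I(y)=af(x)+\varepsilon f(y).
\]
The new measure is therefore optimal. Its second moment is strictly smaller, which is a contradiction. So the atoms have distinct active sets, and these form an antichain $\A$. Sperner's theorem \cite{Spe} bounds the size of an antichain by $\binom N{\lfloor N/2\rfloor}$. This proves (i).

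\textbf{[Equality of values].} Write $\mu^*=\sum_{I\in\A}a_I\1_{u_I}$ with $a_I>0$ and $I(u_I)=I$. Then $(a,u)$ is feasible for \eqref{SA}, and $\Phi(a,u)=\vartheta(\gamma)$. For any feasible $(a',u')$ and $0<t<1$, put
\[
a^t_I=(1-t)a_I+ta'_I,\qquad u^t_I=\frac{(1-t)a_Iu_I+ta'_Iu'_I}{a^t_I},\qquad\mu^t=\sum_Ia_I^t\1_{u_I^t}.
\]
By convexity, $\mu^t$ is feasible for \eqref{P}. Since $u_I^t\to u_I$ as $t\to0$, \eqref{eq:local} gives, for small $t$,
\begin{equation}\label{eq:chain}
\vartheta(\gamma)\le\E_{\mu^t}[f]\le\Phi(a^t,u^t)\le(1-t)\vartheta(\gamma)+t\Phi(a',u').
\end{equation}
Thus $\Phi(a',u')\ge\vartheta(\gamma)$, and $(a,u)$ minimizes \eqref{SA}.

\textbf{[Recovery].} Now let $(a',u')$ define $\mu_\A$. Then $\Phi(a',u')=\vartheta(\gamma)$ and $\Psi(a',u')\le\Psi(a,u)$. By \eqref{eq:chain}, $\mu^t$ is optimal for small $t$. The choice of $\mu^*$ gives
\[
\Psi(a,u)\le\Psi(a^t,u^t)\le(1-t)\Psi(a,u)+t\Psi(a',u')\le\Psi(a,u).
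\]
Strict convexity of $\|\cdot\|^2$ forces $u'_I=u_I$ whenever $a'_I>0$. Hence $\E_{\mu_\A}[f]=\Phi(a',u')=\vartheta(\gamma)$.
\end{proof}

The final comparison must use $f$ itself. The values of the programs \eqref{SA} cannot simply be minimized over $\A$, because $P_I$ may lie below $f$ away from the points where $I$ is the active set.

\begin{proposition}[\textbf{Sharpness}]\label{prop:sharp}
For every $N\ge2$, there is an instance of \eqref{P} with $N$ linear pieces in which every optimal measure has $\binom N{\lfloor N/2\rfloor}$ atoms.
\end{proposition}

\begin{proof}
Put $k=\lfloor N/2\rfloor$ and $R=\binom Nk$. Take
\[
\Omega=\Big\{v\in[0,1]^N:\sum_iv_i\ge N-k\Big\},\qquad f(v)=\min_{|I|=k}\max_{i\in I}v_i.
\]
Then $f\ge0$, and its zeros are the $R$ binary vectors with exactly $k$ zero coordinates. Choose $d\geq1$ so that $\eta:=1/R+(1-1/k)^{2d}<1/(R-1)$, and impose
\[
\E_\mu\Big[\Big(\frac1k\sum_{i\in I}(1-\omega_i)\Big)^{2d}\Big]\le\eta\qquad\text{for all }I\text{ with }|I|=k.
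\]
The uniform measure on the zeros is feasible, so every optimal measure is concentrated on them. The constraints bound the mass of each zero by $\eta<1/(R-1)$. All $R$ zeros must therefore carry mass.
\end{proof}

\section{An Obstruction to Exact SDP Reformulations}\label{sec:obstruction}

In this section, $D\subset\R^n$ is a compact projected spectrahedron and $f:D\to\R$ is continuous and non-negative. We enlarge $D$ by coordinates on which the objective does not depend.

Let $\widehat D$ be the set of linear functionals $X$ on the polynomials of degree at most two in $(s,z)\in\R^n\times\R^3$ that satisfy
\begin{equation}\label{eq:lift}
\begin{gathered}
X(1)=1,\qquad X(\ell^2)\ge0\ \text{ for all affine }\ell,\qquad X(z_1z_2)=X(z_3),\\
X(\|s\|^2+\|z\|^2)\le3+\max_{s'\in D}\|s'\|^2,\qquad\pi(X):=(X(s_1),\dots,X(s_n))\in D.
\end{gathered}
\end{equation}
The second condition says that the moment matrix of $X$, of order $n+4$, is positive semi-definite. The fourth bounds its trace. So $\widehat D$ is a compact projected spectrahedron in an affine space of dimension $\binom{n+5}2-2$. For $s\in D$ and $c\in[-1,1]^2$, it contains the functional $X_{s,c}$ of evaluation at $(s,c_1,c_2,c_1c_2)$.

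\begin{definition}[\textbf{Separated zeros}]
Two zeros of $f$ are separated if they can be labelled $a,b$ so that, for some $\theta\in(0,\frac13)$,
\[
f((1-t)a+tb)>0\qquad\text{for all }t\in[\theta,3\theta].
\]
\end{definition}

The number $\theta$ depends on the pair and may be arbitrarily small.

\begin{theorem}[\textbf{Separated zeros prevent exact SDPs}]\label{thm:obstruction}
Suppose that $f$ has arbitrarily large finite sets of pairwise separated zeros. Then
\[
C=\conv\{X\in\widehat D:f(\pi(X))=0\}
\]
is not a projected spectrahedron. Consequently, the problem \eqref{P} with support $\widehat D$, objective $f\circ\pi$, and upper and lower bounds on the mean as its constraints has no exact SDP.
\end{theorem}

\begin{proof}
Write the constraints as $\E_\mu[\omega]\le\gamma^+$ and $\E_\mu[-\omega]\le\gamma^-$. Then $C=\{X:\vartheta(X,-X)\le0\}$, so the second assertion follows from the first. Suppose that $C$ is a projected spectrahedron. Let $T$ be a countable set of zeros containing pairwise separated sets of every finite size.

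\textbf{[A finite-dimensional space of functions on $T$].} By Lemma~\ref{lem:sos}, there is a space $U$ of semi-algebraic functions on $C$, of finite dimension $k$, such that every affine function non-negative on $C$ is a sum of $k$ squares from $U$.

For $u\in U$ and $s\in T$, the function $u_s(c)=u(X_{s,c})$ is semi-algebraic on $(-1,1)^2$. It is therefore analytic outside a closed set of measure zero \cite{BCR}. Since $T$ is countable and $U$ has a finite basis, we can fix $c\in(-1,1)^2$ at which all the $u_s$ are analytic. Define
\[
V=\operatorname{span}\{s\mapsto\partial_1u_s(c)\,\partial_2u'_s(c):u,u'\in U\}\subseteq\R^T.
\]
This space is finite-dimensional, and hence closed under pointwise limits. We claim that, for every separated pair $a,b\in T$,
\begin{equation}\label{eq:claim}
\text{there is $\varphi\in V$ with $\sup_T|\varphi|\le1$ and $|\varphi(a)-\varphi(b)|\ge\tfrac14$.}
\end{equation}

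\textbf{[Valid inequalities].} Fix such a pair and its number $\theta$. Choose an affine function $\xi$ on $\R^n$ with
\[
\xi((1-t)a+tb)=t/\theta-2.
\]
Then $\xi(a)=-2$ and $\xi(b)>1$. The compact set $\{s\in D:f(s)=0,\ |\xi(s)|\le1\}$ misses the line through $a$ and $b$. Let $Q$ be a positive multiple of the squared distance to this line, so large that $Q\ge1$ on that compact set.

For $\varepsilon>0$, introduce the affine functions
\[
Z_1=\frac{z_1-c_1}\varepsilon,\qquad Z_2=\frac{z_2-c_2}\varepsilon,\qquad Z_3=\frac{z_3-c_2z_1-c_1z_2+c_1c_2}{\varepsilon^2},
\]
and put
\[
\Lambda_\varepsilon(X)=X\big(Z_1^2+Z_2^2+(Z_3-\xi)^2+Q\big)-1.
\]
Let $X\in\widehat D$, and suppose that $\bar s=\pi(X)$ is a zero of $f$. By \eqref{eq:lift}, $\nu:=X(Z_3)=X(Z_1Z_2)$. We have $X((Z_1\pm Z_2)^2)\ge0$, and $X(\ell^2)\ge X(\ell)^2$ for affine $\ell$. Since $Q$ is a sum of squares of affine functions, it follows that
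\[
\Lambda_\varepsilon(X)\ge2|\nu|+(\nu-\xi(\bar s))^2+Q(\bar s)-1.
\]
If $|\xi(\bar s)|\le1$, then $Q(\bar s)\ge1$. Otherwise,
\[
2|\nu|+(\nu-\xi(\bar s))^2\ge2|\nu|+2|\nu-\xi(\bar s)|-1\ge2|\xi(\bar s)|-1\ge1.
\]
In both cases $\Lambda_\varepsilon(X)\ge0$. As $\Lambda_\varepsilon$ is affine, it is non-negative on $C$.

\textbf{[Passage to the limit].} Choose $F_\varepsilon\in U^k$ with $\Lambda_\varepsilon=\|F_\varepsilon\|^2$ on $C$. For $s\in T$, $\zeta$ in the unit disc of $\R^2$, and small $\varepsilon$,
\begin{equation}\label{eq:identity}
\|F_\varepsilon(X_{s,c+\varepsilon\zeta})\|^2=\zeta_1^2+\zeta_2^2+(\zeta_1\zeta_2-\xi(s))^2+Q(s)-1.
\end{equation}
The right-hand side does not depend on $\varepsilon$. Apply Lemma~\ref{lem:limit} to each component, and use a diagonal argument over $T$. Along one sequence $\varepsilon\to0$, each map $\zeta\mapsto F_\varepsilon(X_{s,c+\varepsilon\zeta})$ then converges, with its first derivatives, to a polynomial map $G_s:\R^2\to\R^k$.

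The polynomial $\|G_s\|^2$ is the right-hand side of \eqref{eq:identity}, which has degree two in each of $\zeta_1$ and $\zeta_2$. Leading terms cannot cancel in a sum of squares, so
\[
G_s(\zeta)=g_0(s)+g_1(s)\zeta_1+g_2(s)\zeta_2+g_3(s)\zeta_1\zeta_2.
\]
Put $\varphi(s)=g_1(s)^\top g_2(s)$. Convergence of the first derivatives at $\zeta=0$ shows that $\varphi$ is a pointwise limit of elements of $V$. Thus $\varphi\in V$. Comparing coefficients gives
\[
\|g_1\|=\|g_2\|=\|g_3\|=1,\qquad\|g_0\|^2=\xi^2+Q-1,\qquad g_0^\top g_3=-\xi-\varphi
\]
on $T$. By the Cauchy--Schwarz inequality, $|\varphi|\le1$ and $(\xi+\varphi)^2\le\xi^2+Q-1$. At $a$ and $b$ we have $Q=0$, and hence $2\xi\varphi\le-1$. So $\varphi(a)\ge\frac14$ and $\varphi(b)<0$, which proves \eqref{eq:claim}.

\textbf{[Packing].} Equip the subspace $V_0$ of bounded functions in $V$ with the supremum norm. Evaluation at a point of $T$ belongs to the unit ball of the dual space $V_0^*$. By \eqref{eq:claim}, evaluations at separated points are at distance at least $\frac14$. That ball is compact, so it cannot contain arbitrarily large sets with this spacing. This contradicts the choice of $T$.
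\end{proof}

\section{Applications to Convex Quadratic Pieces and Projected Spectrahedra}\label{sec:appl}

We now construct an SOS-convex selection to which Theorem~\ref{thm:obstruction} applies.

\medskip\noindent\textbf{A moment problem with four convex quadratic pieces.} Let $\mathcal L$ be the set of linear functionals $L$ on the polynomials of degree at most $24$ in two variables $\rho,w$ such that $L(1)=1$ and
\begin{equation}\label{eq:L}
0\le L(\sigma p^2)\le L(p^2)
\end{equation}
for every monomial $\sigma$ and polynomial $p$ with $\deg(\sigma p^2)\le24$. Each $\sigma$ contributes two linear matrix inequalities, and $0\le L(\sigma)\le1$. So $\mathcal L$ is a compact spectrahedron. It contains the evaluations at all points of $[0,1]^2$.

Write $\tau=\rho w$ and $\eta=\rho^2$. Let $D\subset\R^7$ be the image of $\mathcal L$ under the linear map
\begin{equation}\label{eq:coords}
\begin{aligned}
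x_1&=L(\tau),&y_1&=L(\tau^2-\tau^{12}/100),\\
x_2&=L(\eta),&y_2&=L(\eta^2-\eta^3/100),\\
x_3&=L(w^3),\qquad&y_3&=L(\tau w^5),\qquad\qquad u=L(w^2).
\end{aligned}
\end{equation}
Put $q_i=x_i^2-y_i$ for $i=1,2,3$, and $\beta=x_2u-2x_1^2$. Our objective is the continuous function
\begin{equation}\label{eq:f}
f=\max\big\{0,\ \min\{q_1,q_2,q_3,\beta\}\big\}.
\end{equation}
The quadratic $\beta$ is not convex. The next lemma shows that, on $D$, only its sign matters.

\begin{lemma}[\textbf{Only the convex pieces are needed}]\label{lem:barrier}
At every point of $D$ where $q_1,q_2,q_3>0$, either $\beta<0$ or $\beta>q_1$. Hence $f$ is an SOS-convex selection on $D$ with pieces $0,q_1,q_2,q_3$.
\end{lemma}

\begin{proof}
Let $L\in\mathcal L$ represent the point, and suppose that $0\le\beta\le q_1$.

\textbf{[Two small variances].} Put $V_1=L((\tau-x_1)^2)$ and $V_2=L((\eta-x_2)^2)$. We use the identity
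\[
g^k-c^k-kc^{k-1}(g-c)=(g-c)^2\sum_{i=0}^{k-2}(i+1)c^ig^{k-2-i}
\]
with $(g,c,k)=(\tau,x_1,12)$ and $(\eta,x_2,3)$. Since $x_1,x_2\in[0,1]$, \eqref{eq:L} gives $L(\tau^{12})\le x_1^{12}+66V_1$ and $L(\eta^3)\le x_2^3+3V_2$. Therefore
\[
0<100q_1\le x_1^{12}-34V_1,\qquad0<100q_2\le x_2^3-97V_2.
\]
It follows that $x_1>0$ and
\begin{equation}\label{eq:var}
V_1\le\frac{x_1^{12}}{34},\qquad V_2\le\frac{x_2^3}{97},\qquad2x_1^2\le x_2u\le2.01\,x_1^2.
\end{equation}

\textbf{[A fourth-moment bound].} Put $m_k=L(w^k)$. Then $m_0=1$ and $m_2=u\ge2x_1^2>0$. Taking $\sigma=w^{k-1}$ and $p$ affine in $w$ in \eqref{eq:L} gives $m_k^2\le m_{k-1}m_{k+1}$ for $1\le k\le4$. So $m_0,\dots,m_5$ is a positive log-convex sequence, and $m_5\ge m_2^{5/2}\ge x_1^5$. The Cauchy--Schwarz inequality for $L$ and $m_{10}\le1$ now give
\[
y_3=x_1m_5+L((\tau-x_1)w^5)\ge x_1m_5-\sqrt{V_1m_{10}}\ge x_1m_5-\tfrac12x_1^6\ge\tfrac12x_1m_5.
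\]
Since $q_3>0$, we obtain $m_5\le2m_3^2/x_1$. Thus
\[
m_4^2\le m_3m_5\le\frac{2m_3^3}{x_1}\le\frac{2(um_4)^{3/2}}{x_1},\qquad\text{and so}\qquad m_4\le\frac{4u^3}{x_1^2}.
\]

\textbf{[A large covariance].} Since $\eta w^2=\tau^2$, \eqref{eq:var} gives
\[
L((x_2-\eta)w^2)=x_2u-x_1^2-V_1\ge\tfrac{33}{34}x_1^2.
\]
Applying the Cauchy--Schwarz inequality once more,
\[
\Big(\frac{33}{34}\Big)^2x_1^4\le V_2m_4\le\frac{4(x_2u)^3}{97x_1^2}\le\frac{4(2.01)^3}{97}x_1^4<\frac12x_1^4.
\]
This is impossible, which proves the first assertion. In particular, wherever $f>0$ on $D$, we have $\beta>q_1$ and $f=\min\{q_1,q_2,q_3\}$.
\end{proof}

\begin{lemma}[\textbf{Many separated zeros}]\label{lem:zeros}
For every $R$, the function $f$ has $R$ pairwise separated zeros in $D$.
\end{lemma}

\begin{proof}
Put $\rho_i=400^{-3^i}$ for $i=1,\dots,R$, and $\tau_0=\rho_R$. Let $s^i\in D$ be the image of evaluation at $(\rho,w)=(\rho_i,\tau_0/\rho_i)\in[0,1]^2$. Then $\beta(s^i)=-\tau_0^2$, so $f(s^i)=0$.

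Fix $i<j$, and write $r=\rho_i$ and $\theta=\rho_j$. Then $\theta\le r^3\le r^2/400$. For $t\in[\theta,3\theta]$, we have $t<r^2/100$ and $1-t\ge\frac12\ge r$. At the point $(1-t)s^i+ts^j$, \eqref{eq:coords} gives
\begin{align*}
q_1&=\tau_0^{12}/100>0,\\
q_2&=\frac{(1-t)r^6+t\theta^6}{100}-t(1-t)(r^2-\theta^2)^2\ge(1-t)r^4\Big(\frac{r^2}{100}-t\Big)>0,\\
\frac{q_3}{\tau_0^6}&=\Big(\frac{1-t}{r^3}+\frac t{\theta^3}\Big)^2-\frac{1-t}{r^5}-\frac t{\theta^5}>\frac{(1-t)(1-t-r)}{r^6}+\frac{t(t-\theta)}{\theta^6}\ge0,\\
\frac\beta{\tau_0^2}&\ge\frac{(1-t)t\,r^2}{\theta^2}-2\ge\frac{r^2}{2\theta}-2>0.
\end{align*}
Hence $f>0$ at this point, as required.
\end{proof}

\begin{theorem}[\textbf{Convex quadratic pieces without an exact SDP}]\label{thm:main}
There are a compact projected spectrahedron $\Omega\subset\R^{64}$ with non-empty interior and an SOS-convex selection on $\Omega$, whose pieces are $0$ and three convex quadratics, with the following properties.
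\begin{enumerate}[label=(\roman*)]
\item The selection is not the minimum of finitely many convex functions on $\Omega$.
\item Its moment problem \eqref{P}, with upper and lower bounds on the mean, has no exact SDP.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $D$ and $f$ from \eqref{eq:coords} and \eqref{eq:f}, and put $\Omega=\widehat D$. Its ambient affine space has dimension $\binom{12}2-2=64$. The seven polynomials in \eqref{eq:coords} and the constant $1$ are linearly independent, so $D$ has non-empty interior. The average of $X_{s,c}$ over $D\times[-1,1]^2$ has a positive definite moment matrix, satisfies the trace bound strictly, and projects into the interior of $D$. It is therefore an interior point of $\Omega$. By Lemma~\ref{lem:barrier}, $f\circ\pi$ is a selection of $0$ and the convex quadratics $q_i\circ\pi$.

Suppose that $f\circ\pi=\min_{k\le r}F_k$ with each $F_k$ convex. Take $r+1$ pairwise separated zeros $s^i$ from Lemma~\ref{lem:zeros}. Some $F_k$ vanishes at two of the points $X_{s^i,0}$. Then $f\circ\pi\le0$ on the segment between them, contrary to separation. This proves (i). Statement (ii) follows from Lemma~\ref{lem:zeros} and Theorem~\ref{thm:obstruction}.
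\end{proof}

By Theorem~\ref{thm:finite}, this objective nevertheless has an optimal measure with at most six atoms under every feasible system of SOS-convex moment constraints.

\medskip\noindent\textbf{Gluing projected spectrahedra.} A compact convex set that is a projected spectrahedron near each of its points is itself one \cite{HN09}. Our example shows that it is not enough to cover the boundary by finitely many boundaries of projected spectrahedra.

\begin{corollary}[\textbf{Failure of gluing}]\label{cor:glue}
There are compact convex sets $K\subset C\subset\Omega$ in $\R^{64}$ such that $K$ and $\Omega$ are projected spectrahedra, $C$ is not, and $C\setminus K$ is a union of connected components of $\Omega\setminus K$. Moreover, $\partial C\subseteq\partial K\cup\partial\Omega$.
\end{corollary}

\begin{proof}
Regard $f$, $q_i$ and $\beta$ as functions on $\Omega=\widehat D$ through $\pi$. Put
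\[
C=\conv\{X\in\Omega:f(X)=0\},\qquad K=\conv\bigcup_{i=1}^3\{X\in\Omega:q_i(X)\le0\}.
\]
Both sets are compact, and $K\subseteq C$. By Proposition~\ref{prop:closure}, $K$ is a projected spectrahedron. By Theorem~\ref{thm:obstruction} and Lemma~\ref{lem:zeros}, $C$ is not.

On $\Omega\setminus K$ all the $q_i$ are positive, so $\beta\ne0$ there by Lemma~\ref{lem:barrier}. Points with $\beta<0$ are zeros of $f$ and belong to $C$. Now let $X\in\Omega\setminus K$ have $\beta(X)>0$. Choose an affine $\ell$ with $\ell(X)>0$ and $\ell\le0$ on $K$. The set $\Omega\cap\{\ell>0\}$ is connected and misses $K$, so $\beta>0$ and $f>0$ throughout it. Hence $\ell\le0$ on $C$, and $X\notin C$.

Thus $C\setminus K=\{X\in\Omega\setminus K:\beta(X)<0\}$, which is open and closed in $\Omega\setminus K$. Finally, a point of $\partial C$ that lies in $K$ lies in $\partial K$. A point of $C\setminus K$ that is interior to $\Omega$ is interior to $C$. This proves the last assertion.
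\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

Two features of piecewise SOS-convex moment problems have different origins. A bounded number of atoms, and recovery by finitely many SDPs, need only continuity and SOS-convex pieces. A single exact SDP needs more. The min--max formula supplies it, as do polyhedral regions, but it can fail for four convex quadratic pieces on curved regions.

Two questions remain open. First, our objective has convex pieces on the support, which is all that \eqref{P} uses, but the formula \eqref{eq:f} has a non-convex piece outside the support. We do not know whether a counterexample can be an SOS-convex selection on all of $\R^m$, or can have a polytope as its support. Second, the number of antichains is doubly exponential in $N$, so Theorem~\ref{thm:finite} gives a practical method only for few pieces. It would be useful to know how many SDPs are really needed.

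\appendix
\section{SOS Certificates from Projected Spectrahedra}

The following lemma is a form of Scheiderer's criterion \cite{Sch}; see also \cite{Faw,FGPST}. We include its short proof.

\begin{lemma}\label{lem:sos}
Let $C$ be a non-empty projected spectrahedron. There is a finite-dimensional space $U$ of semi-algebraic functions on $C$, not necessarily continuous, such that every affine function non-negative on $C$ is a sum of $\dim U$ squares of elements of $U$.
\end{lemma}

\begin{proof}
Let $C$ be the projection of $E=\{(x,\xi):A(x,\xi)\succeq0\}$. The kernel of $A$ at a relative interior point of $E$ is contained in its kernel at every point of $E$. Restrict to the affine hull of $E$ and remove this common kernel. The matrix inequality is then strictly feasible. If $\ell$ is affine and non-negative on $C$, SDP duality gives $Z\succeq0$ and $\alpha\ge0$ with $\ell(x)=\alpha+\tr(ZA(x,\xi))$ on $E$.

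Choose a semi-algebraic map $x\mapsto\xi(x)$ with $(x,\xi(x))\in E$. Then
\[
\ell(x)=\alpha+\big\|Z^{1/2}A(x,\xi(x))^{1/2}\big\|_F^2.
\]
Let $U$ be spanned by $1$ and the entries of $A(x,\xi(x))^{1/2}$. Diagonalizing the Gram matrix of this sum of squares reduces the number of squares to $\dim U$.
\end{proof}

\section{Limits of Rescaled Analytic Functions}

\begin{lemma}\label{lem:limit}
Let $W$ be a finite-dimensional space of analytic germs at $0\in\R^2$. Let $w_n\in W$ and $\varepsilon_n\downarrow0$. Suppose that the functions $\zeta\mapsto w_n(\varepsilon_n\zeta)$ are uniformly bounded on the unit disc for large $n$. Then a subsequence converges to a polynomial, uniformly on the disc together with its first derivatives.
\end{lemma}

\begin{proof}
Choose a basis $e_1,\dots,e_k$ of $W$ adapted to the filtration by order of vanishing. The lowest-order homogeneous parts $\bar e_i$, of degrees $d_i$, are then linearly independent. The functions $e_{i,n}(\zeta)=\varepsilon_n^{-d_i}e_i(\varepsilon_n\zeta)$ converge to $\bar e_i$ on the disc, together with their derivatives.

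Write $w_n(\varepsilon_n\,\cdot)=\sum_i\alpha_{i,n}e_{i,n}$. The coefficient vectors $\alpha_n$ are bounded. Otherwise, dividing by $\|\alpha_n\|$ and passing to a subsequence would give a non-trivial linear relation among the $\bar e_i$. Any subsequence along which $\alpha_n$ converges has the required property.
\end{proof}

\end{document}
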